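# On the role of the symmetry of the damping in a second order ODE with convex potential in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the equation $A\ddot x+\gamma(\dot x)+\nabla\Phi(x)=h$ in a real Hilbert space $H$. The operator $A$ is bounded, symmetric and coercive. The damping $\gamma$ is Lipschitz continuous on bounded sets, of class $C^{1,1}$ near $0$, and satisfies $\langle\gamma(v),v\rangle\ge c\|v\|^p$ for some $p\ge2$. We determine exactly when all solutions converge weakly, for every integrable $h$ and every convex $\Phi$ which has a minimizer and whose gradient is Lipschitz continuous on bounded sets. This happens if and only if $\gamma'(0)$ is coercive and, in addition, either $\gamma'(0)$ is symmetric or $H$ is finite dimensional. If $\dim H=\infty$ and $\gamma'(0)$ is coercive but not symmetric, then, even for $h=0$, any bounded continuous curve and any half-line issuing from $0$ in a certain infinite dimensional subspace is followed asymptotically, up to a change of time, by a solution corresponding to a suitable potential.

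**AMS classification numbers:** 34D05, 34G20, 37N40, 52A41.

**Keywords:** heavy ball with friction, convex potential, gyroscopic force, weak convergence, self-contracted curve.

## 1 Introduction

In all that follows $H\neq\{0\}$ is a real Hilbert space, and the potentials $\Phi:H\to\mathbb R$ are subject to the conditions

$$(\mathcal H)\qquad\begin{cases}\Phi\text{ is convex, of class }C^1\text{ and bounded below},\\ \nabla\Phi\text{ is Lipschitz continuous on every bounded set.}\end{cases}$$

We write $S=\operatorname{argmin}\Phi$. We are concerned with the behaviour for large time of the solutions of

$$A\ddot x(t)+\gamma(\dot x(t))+\nabla\Phi(x(t))=h(t),\tag{1}$$

where $A$ is a symmetric coercive operator, $\gamma:H\to H$ is a damping and

$$h\in L^1(0,+\infty;H).\tag{2}$$

When $S\ne\emptyset$, the trajectories of the gradient flow of $\Phi$ converge weakly to minimizers (Bruck [9]), although not always strongly (Baillon [6]). Alvarez [1] proved weak convergence for (1) when $A=I$, $h=0$ and the damping is linear, symmetric and coercive; see also [3]. Haraux and Jendoubi [13] developed the global theory of (1)–(2) for nonlinear dampings which need not be monotone or derive from a potential. They proved minimization, boundedness and weak convergence for convex $\Phi$, but only when $\gamma$ is a positive multiple of $A$. For other dampings, convergence has been obtained under strong convexity or a Łojasiewicz type inequality (cf. [2], [14]). Such an inequality can fail for smooth convex functions, even in the plane [7].

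The purpose of this paper is to find all the dampings of [13], of class $C^{1,1}$ near $0$, for which the convergence theorem of [13] holds. The answer does not depend on $A$. The operator $\gamma'(0)$ must be coercive, it must be symmetric if $\dim H=\infty$, and these conditions suffice.

The main point is the necessity of symmetry. It concerns for instance the equation

$$\ddot x+\dot x+J\dot x+\nabla\Phi(x)=0,\qquad J^*=-J .$$

The gyroscopic force $J\dot x$ does no work, so it does not appear in the energy identity. In finite dimension it never prevents convergence, however large it is. In infinite dimension every $J\neq0$, even of rank two and of arbitrarily small norm, produces unbounded solutions for some convex potential having minimizers. For other potentials it produces solutions with relatively compact range which do not converge.

The mechanism is as follows. The usual estimate of the distance to a minimizer $z$ leaves the term $\int\langle J\dot x,x-z\rangle\,dt$. For $J$ of rank two, this is a multiple of the area swept by a plane projection of the trajectory. We make this projection a convergent spiral which sweeps an infinite area, and we use infinitely many other directions to make the motion compatible with convexity. The infinite area then allows a prescribed drift along the set of minimizers.

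Section 2 contains the characterization and its more elementary parts. It also shows that, for nondegenerate damping, solutions minimize $\Phi$ without any symmetry assumption. Section 3 is devoted to nonsymmetric dampings in infinite dimension, and Section 4 to finite dimension.

## 2 General results

The following hypotheses, which are those of [13], are in force in the whole paper. For some $\alpha>0$, $c>0$ and $p\geq 2$,

$$A\in L(H),\qquad A^*=A,\qquad \forall v\in H,\quad\langle Av,v\rangle\ge\alpha\|v\|^2,\tag{3}$$

$$\gamma\text{ is Lipschitz continuous on bounded sets},\qquad\forall v\in H,\quad\langle\gamma(v),v\rangle\ge c\|v\|^p.\tag{4}$$

They imply $\gamma(0)=0$. When explicitly stated, we also assume that

$$\gamma\text{ is differentiable near }0,\text{ with Lipschitz continuous derivative}.\tag{5}$$

In that case we set $\Gamma=\gamma'(0)$. Then $\langle\Gamma v,v\rangle\ge0$ for all $v$, and for each $R>0$

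$$\|\gamma(v)-\Gamma v\|\le C_R\|v\|^2\quad\text{for }\|v\|\le R.\tag{6}$$

We call $\Gamma$ *coercive* if $\inf_{\|v\|=1}\langle\Gamma v,v\rangle>0$. By (4) and (6), this holds if and only if one can take $p=2$ in (4), after changing $c$.

We shall use the following facts from [13, Theorem 2.1]. Under $(\mathcal H)$ and (2), any initial data determine a unique solution $x\in W^{2,1}_{loc}([0,+\infty);H)$ of (1), and $\dot x\in L^\infty\cap L^p(0,+\infty;H)$. The energy

$$E=\tfrac12\langle A\dot x,\dot x\rangle+\Phi(x),\qquad\text{which satisfies}\quad \dot E=\langle h-\gamma(\dot x),\dot x\rangle,\tag{7}$$

has a finite limit $E_\infty$. If $x$ is bounded, then $\dot x(t)\to0$ and $\nabla\Phi(x(t))\to0$.

**Theorem 2.1.** *Assume (3), (4) and (5). The following properties are equivalent.*

*i) For every $\Phi$ satisfying $(\mathcal H)$ with $S\ne\emptyset$ and every $h$ satisfying (2), all solutions of (1) are bounded.*

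*ii) For every such $\Phi$ and $h$, each solution of (1) converges weakly to a point of $S$.*

*iii) $\Gamma$ is coercive, and either $\Gamma^*=\Gamma$ or $\dim H<\infty$.*

The implication ii) $\Rightarrow$ i) is the uniform boundedness principle. The implication i) $\Rightarrow$ iii) will follow from Proposition 2.2 and Theorem 3.1. The implication iii) $\Rightarrow$ ii) will follow from Proposition 2.3 and Theorem 4.1.

We fix once and for all a nondecreasing function $\chi\in C^\infty(\mathbb R)$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,+\infty)$.

**Proposition 2.2.** *If (5) holds and $\Gamma$ is not coercive, then property i) of Theorem 2.1 fails.*

*Proof.* Let $\Gamma_s\geq0$ and $\Gamma_a$ be the symmetric and skew parts of $\Gamma$. There are unit vectors $e_k$, $k\ge0$, either all equal or orthonormal, such that

$$\|\Gamma_se_k\|\le2^{-k},\qquad\langle\Gamma_ae_j,e_k\rangle=0\quad\text{for all }j,k.$$

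Indeed, if $\ker\Gamma_s\ne\{0\}$ we take a constant sequence in the kernel. Otherwise $\Gamma_s$ is injective and its range is not closed, so $\Gamma_s$ is not bounded below on any closed subspace of finite codimension. We can then choose $e_k$ inductively, orthogonal to $e_j$ and $\Gamma_ae_j$ for $j<k$.

Let $V$ be the closed span of the $e_k$, and set

$$\Phi=\tfrac12\operatorname{dist}(\cdot,V)^2,\qquad w(t)=\sum_{k\ge0}\chi(2^{-k}t-1)e_k,\qquad x=w-\Gamma_a\dot w .$$

Since $\Gamma_aV\perp V$, we have $\nabla\Phi(x)=-\Gamma_a\dot w$ and $\|x(t)\|\ge\|w(t)\|\to\infty$. The function $x$ solves (1) with

$$h=A\ddot x+(\gamma(\dot x)-\Gamma\dot x)-\Gamma\Gamma_a\ddot w+\Gamma_s\dot w .$$

We have $\|w^{(j)}(t)\|=O(t^{-j})$ for $j=1,2,3$, so the first three terms are $O(t^{-2})$ by (6). Finally $\int_0^\infty\|\Gamma_s\dot w\|\,dt\le\sum_k2^{-k}$. Hence (2) holds. □

The next result is an adaptation of the arguments of [1] and [13].

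**Proposition 2.3.** *If (5) holds and $\Gamma$ is symmetric and coercive, then property ii) of Theorem 2.1 holds.*

*Proof.* Here $\dot x\in L^2\cap L^\infty$, so $\tilde h=h+\Gamma\dot x-\gamma(\dot x)$ is integrable by (6). For $z\in S$ let

$$U=\tfrac12\langle\Gamma(x-z),x-z\rangle+\langle A\dot x,x-z\rangle .$$

By the symmetry of $\Gamma$ and the convexity of $\Phi$,

$$\dot U=\langle A\dot x,\dot x\rangle+\langle\tilde h-\nabla\Phi(x),x-z\rangle\le\|A\|\|\dot x\|^2+\|\tilde h\|\|x-z\|.$$

After integration we see that $R=\max_{[0,T]}\|x-z\|$ satisfies $R^2\le C(1+R)$, with $C$ independent of $T$. Thus $x$ is bounded. Then $U$ is bounded and $(\dot U)_+$ is integrable, so $U$ has a limit. As $\dot x\to0$, the quantity $\langle\Gamma(x-z),x-z\rangle$ has a limit for each $z\in S$.

Moreover $\Phi(x)-\Phi(z)\le\langle\nabla\Phi(x),x-z\rangle\to0$, so every weak sequential cluster point of $x$ lies in $S$. By Opial's lemma [16], applied with the scalar product $\langle\Gamma\cdot,\cdot\rangle$, these two properties imply weak convergence to a point of $S$. □

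In contrast with convergence, minimization requires neither symmetry nor differentiability of the damping.

**Theorem 2.4.** *Assume $(\mathcal H)$, (2), (3), and (4) with $p=2$. Then every solution of (1) satisfies $\Phi(x(t))\to\inf\Phi$ and $\dot x(t)\to0$ as $t\to+\infty$.*

*Proof.* Since $\dot x$ is bounded, there is $M$ such that $\|\gamma(\dot x(t))\|\le M\|\dot x(t)\|$ for all $t$. Consider the Moreau envelope

$$\Phi_1(y)=\min_{w\in H}\big(\Phi(w)+\tfrac12\|y-w\|^2\big),$$

and let $\hat y$ be the point where the minimum is attained. The function $\Phi_1$ is convex and $C^1$, with $\nabla\Phi_1(y)=y-\hat y=\nabla\Phi(\hat y)$. Hence

$$\Phi(y)\ge\Phi(\hat y)+\|y-\hat y\|^2=\Phi_1(y)+\tfrac12\|y-\hat y\|^2.$$

We can therefore define $\rho(t)\ge0$ by

$$\rho^2=E-\Phi_1(x)\ \ge\ \tfrac\alpha2\|\dot x\|^2+\tfrac12\|x-\hat x\|^2.\tag{8}$$

Let $F(y,r)=\Phi_1(y)+r^2$, which is convex on $H\times\mathbb R$. For integers $j\geq 0$ set

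$$y_j=(x(j),\rho(j)),\quad v_j=\|\dot x\|_{L^2(j,j+1)},\quad h_j=\|h\|_{L^1(j,j+1)},\quad s_j=\rho(j)+h_j .$$

By (8),

$$F(y_j)=E(j),\qquad\|\nabla F(y_j)\|\le3s_j.\tag{9}$$

**Lemma 2.5.** *There is $C_1\geq1$, depending only on $\alpha$, $\|A\|$ and $M$, such that for all $j$*

$$\|y_{j+1}-y_j\|+\max_{[j,j+1]}\|\dot x\|\le C_1s_j,\tag{10}$$

$$s_j\le C_1(v_j+h_j).\tag{11}$$

*Proof.* By (7) and (8),

$$(\rho^2)'=\langle h-\gamma(\dot x)-\nabla\Phi_1(x),\dot x\rangle\le C\rho(\rho+\|h\|).$$

Apply Gronwall's lemma to $(\rho^2+\varepsilon)^{1/2}$ and let $\varepsilon\to0$. This gives $\rho\le Cs_j$ on $[j,j+1]$, and (10) follows from (8).

Let $w=\widehat{x(j)}$. On $[j,j+1]$ we have $\|x(t)-w\|\le Cs_j$ and, by (7), $E(j)-E(t)\le Cs_j(v_j+h_j)$. Since $\Phi(w)\le\Phi_1(x(j))$, convexity and (1) give almost everywhere on this interval

$$\rho(j)^2\le E(j)-\Phi(w)\le Cs_j(v_j+h_j)+\tfrac12\langle A\dot x,\dot x\rangle+\langle h-\gamma(\dot x)-A\ddot x,x-w\rangle .$$

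We multiply by $\varphi(t)=6(t-j)(j+1-t)$ and integrate over $[j,j+1]$. The term containing $\ddot x$ becomes

$$\int_j^{j+1}\big(\varphi\langle A\dot x,\dot x\rangle+\dot\varphi\langle A\dot x,x-w\rangle\big)dt\le Cs_jv_j .$$

The other terms are at most $Cs_j(v_j+h_j)$. Thus $s_j^2\le2\rho(j)^2+2h_j^2\le Cs_j(v_j+h_j)$, which is (11). □

*Proof of Theorem 2.4 continued.* By (11), $\sum s_j^2<\infty$. Then (10) gives $\|y_j\|=O(\sqrt j)$. For any $z\in H$ and $j\ge1$, the convexity of $F$ and (9) yield

$$E(j)-\Phi(z)\le F(y_j)-F(z,0)\le3s_j\|y_j-(z,0)\|\le C_z\,s_j\sqrt j .$$

Since $\liminf s_j\sqrt j=0$, we obtain $E_\infty\le\inf\Phi$. Both conclusions follow from the definition of $E$. □

## 3 The nonsymmetric case

In this section we assume (5), with $\Gamma$ coercive. We write

$$b(v,w)=\langle\Gamma v,w\rangle ,$$

and we may suppose that $b(v,v)\ge c\|v\|^2$.

**Theorem 3.1.** *Assume (3), (4) and (5), with $\dim H=\infty$, $\Gamma$ coercive and $\Gamma^*\ne\Gamma$. There is a closed infinite dimensional subspace $W\subset H$, depending only on $\Gamma$, with the following property. Let $w:[0,+\infty)\to W$ be*

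*a) either any bounded continuous curve,*

*b) or a half-line $w(\tau)=\tau e$, where $e\in W\setminus\{0\}$.*

*Then for every $\lambda>0$ there exist a convex function $\Phi\ge0$ with $\lambda$-Lipschitz gradient which vanishes on the range of $w$, a solution $x$ of (1) with $h=0$, and a continuous increasing function $\tau(t)\to+\infty$ such that*

$$\lim_{t\to+\infty}\|x(t)-w(\tau(t))\|=0.\tag{12}$$

*In particular, in case b) we have $S\neq\emptyset$ and $\|x(t)\|\to\infty$.*

*Proof.* There are four steps. The first one reduces the problem to the construction of a curve. The method of prescribing a trajectory and then interpolating a convex function is used in [8] and [12]; the latter paper treats gradient flows by means of a convex extension theorem.

**Step 1. From curves to solutions.**

**Lemma 3.2.** *Let $S_0\subset H$ be nonempty, let $X\in C^3([\sigma_0,+\infty);H)$ and put $m=\|X'\|$. Assume that for some $K\ge1$*

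$$0<m\le K,\qquad\|X''\|+\|X'''\|\le Km.\tag{13}$$

*Assume also that for each $\delta\in(0,1)$ there is $c_\delta>0$ such that*

$$b\big(X'(\sigma),z-X(\sigma)\big)\ge c_\delta\big(m(\sigma)^2+m(\sigma)^3\|z-X(\sigma)\|\big)\tag{14}$$

*for all $\sigma\ge\sigma_0$ and all $z\in S_0\cup X([\sigma+\delta,+\infty))$.*

*Then for every $\lambda>0$ there are $\varepsilon>0$, $t_0\geq1$ and a convex $\Phi\ge0$ with $\lambda$-Lipschitz gradient, vanishing on $S_0$, such that $x(t)=X(\varepsilon\log t)$ solves (1) with $h=0$ on $[t_0,+\infty)$.*

*Proof.* We use the following extension theorem ([5], [4]; see [18] for finite families). Suppose that a family of triples $(x_i,f_i,g_i)\in H\times\mathbb R\times H$ satisfies

$$D_{ij}:=f_i-f_j-\langle g_j,x_i-x_j\rangle\ \ge\ \frac1{2\lambda}\|g_i-g_j\|^2\quad\text{for all }i,j.\tag{15}$$

Then there is a convex $\Phi\in C^1(H)$ with $\lambda$-Lipschitz gradient such that $\Phi(x_i)=f_i$ and $\nabla\Phi(x_i)=g_i$ for all $i$. Note that (15) forces two triples with the same first component to coincide.

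We shall choose $\delta$ small, then $\varepsilon$ small, then $t_0$ large. The letter $C$ denotes constants depending only on $K$, $A$ and $\gamma$.

By (13), $|m'|\le Km$, and $\|X'(\sigma')-X'(\sigma)\|\le C|\sigma'-\sigma|\,m(\sigma)$ when $|\sigma'-\sigma|\le1$. We can thus fix $\delta\in(0,1)$ such that

$$b(X'(\sigma),X'(\sigma'))\ge\tfrac c2\,m(\sigma)m(\sigma')\quad\text{for }|\sigma-\sigma'|\le\delta.\tag{16}$$

Let $\varepsilon\le1/(4K)$ and $v=\dot x=\varepsilon X'/t$. Here and below, $X'$ and $m$ are evaluated at $\varepsilon\log t$. From $|m'|\le Km$ we get $tm^2\to\infty$ and

$$(s/t)^{5/4}\le\frac{\|v(t)\|}{\|v(s)\|}\le(s/t)^{3/4}\quad\text{for }t_0\le s\le t.\tag{17}$$

Moreover, (13) gives

$$\|v\|\le K/t,\qquad\|t\dot v+v\|\le K\varepsilon\|v\|,\qquad\|\ddot v\|\le C\|v\|/t^2.$$

The equation dictates the gradient and the value of the potential along $x$. We set

$$g(t)=-\gamma(v(t))-A\dot v(t),\qquad f(t)=-\int_t^\infty\langle g,v\rangle\,d\xi,\qquad q(t)=t\|v(t)\|^2=\frac{\varepsilon^2m^2}{t} .$$

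For $t\ge t_0$ with $t_0$ large, (5) implies

$$\|g+\Gamma v\|\le \frac Ct\|v\|,\qquad\|t\dot g-\Gamma v\|\le C\Big(\varepsilon+\frac1t\Big)\|v\|.\tag{18}$$

In particular $\frac c2\|v\|^2\le-\langle g,v\rangle\le C\|v\|^2$. By (17), $\int_t^\infty\|v\|^2d\xi$ lies between $\frac23q(t)$ and $2q(t)$. Thus $f$ is well defined, and

$$\tfrac c3\,q\le f\le Cq,\qquad\|g\|^2\le\frac C{t_0}\,q,\qquad q(t)\le(s/t)^{1/2}q(s)\quad\text{for }s\le t.\tag{19}$$

Consider the triples $(x(t),f(t),g(t))$ for $t\ge t_0$, together with the triples $(z,0,0)$ for $z\in S_0$. We claim that for all pairs

$$\|g_i-g_j\|^2\le \frac{C}{t_0}D_{ij}.$$

If $j$ corresponds to a point of $S_0$, then $D_{ij}=f_i$ and the claim follows from (19). Suppose now that $j$ corresponds to a time $t$. There are three cases.

*Case 1: $i$ corresponds to a time $s$ with $\varepsilon|\log(s/t)|\le\delta$.* Let $\xi$ and $\zeta$ lie between $s$ and $t$. For $\varepsilon$ small and $t_0$ large, (16) and (18) give

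$$\langle\dot g(\zeta),v(\xi)\rangle\ge\frac c{4\zeta}\|v(\zeta)\|\|v(\xi)\|\ge\frac{t_0}C\|\dot g(\zeta)\|\|\dot g(\xi)\|.$$

Since $\dot f=\langle g,v\rangle$, we deduce, whatever the order of $s$ and $t$,

$$D_{ij}=\int_t^s\!\!\int_t^\xi\langle\dot g(\zeta),v(\xi)\rangle\,d\zeta\,d\xi\ge\frac{t_0}{2C}\Big(\int_t^s\|\dot g\|\,d\xi\Big)^2\ge\frac{t_0}{2C}\|g(s)-g(t)\|^2 .$$

*Case 2: $x_i\in S_0$, or $i$ corresponds to a time $s$ with $\varepsilon\log(s/t)>\delta$.* Since $f_i\ge0$, we get from (14), (18) and (19)

$$\begin{aligned}D_{ij}&\ge-Cq(t)+b(v(t),x_i-x(t))-\frac Ct\|v(t)\|\|x_i-x(t)\|\\&\ge\Big(\frac{c_\delta}\varepsilon-C\Big)q(t)+\|v(t)\|\Big(c_\delta m^2-\frac Ct\Big)\|x_i-x(t)\|.\end{aligned}$$

For $\varepsilon$ small and then $t_0$ large, this is at least $q(t)$, because $tm^2\to\infty$. On the other hand $\|g_i-g_j\|^2\le Cq(t)/t_0$ by (19).

*Case 3: $i$ corresponds to a time $s$ with $R:=t/s>e^{\delta/\varepsilon}$.* By (17),

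$$\|x(t)-x(s)\|\le4s\|v(s)\|R^{1/4},\qquad\|g(t)\|\le C\|v(s)\|R^{-3/4}.$$

Together with (19) this gives, for $\varepsilon$ small,

$$D_{ij}\ge\big(\tfrac c3-CR^{-1/2}\big)q(s)\ge\tfrac c6\,q(s).$$

On the other hand $\|g_i-g_j\|^2\le Cq(s)/t_0$.

The claim is proved, and (15) follows for $t_0$ large. The resulting convex function satisfies $\nabla\Phi(x(t))=g(t)$, which is (1) with $h=0$. It vanishes together with its gradient on $S_0$, so it is nonnegative. □

**Step 2. Reduction to a skew part of rank two.**

The formula $(v|w)=\frac12(b(v,w)+b(w,v))$ defines a scalar product on $H$, whose norm $|\cdot|$ is equivalent to $\|\cdot\|$. Until the end of the proof, orthogonality refers to this scalar product. We have

$$b(v,w)=(v|w)+(Jv|w),$$

where $J\ne0$ is bounded and skew for $(\cdot|\cdot)$.

Choose a unit vector $p_1$ with $\kappa:=|Jp_1|>0$, and let $p_2=Jp_1/\kappa$. We identify the plane $P$ spanned by the orthonormal pair $p_1,p_2$ with $\mathbb C$, so that $p_1=1$ and $p_2=i$.

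Since $\dim H=\infty$, we can choose inductively unit vectors $e_1,e_2,\dots$ such that $e_k$ is orthogonal to $P$, to $JP$, and to $e_j$ and $Je_j$ for all $j<k$. Let $H_1$ be the closed span of the $e_k$ with $k$ odd, and $W$ that of the $e_k$ with $k$ even. For $u,u'\in P$ and $y,y'\in H_1\oplus W$ we then have

$$b(u+y,u'+y')=\operatorname{Re}(\bar uu')+\kappa\operatorname{Im}(\bar uu')+(y|y').\tag{20}$$

We identify $H_1$ isometrically with $L^2(0,+\infty)$.

**Step 3. A convergent spiral which sweeps an infinite area.**

For $\sigma\ge e^e$ let

$$r(\sigma)=\frac1{\sqrt{\sigma\log\sigma}},\qquad a(\sigma)=-\frac{r'(\sigma)}{r(\sigma)}=\frac1{2\sigma}\Big(1+\frac1{\log\sigma}\Big).$$

Observe that $r^2=(\log\log\sigma)'$ is not integrable at infinity.

**Lemma 3.3.** *There are $\sigma_0\geq e^e$ and a smooth curve $Y:[\sigma_0,+\infty)\to P\oplus H_1$ such that*

$$\lim_{\sigma\to+\infty}|Y(\sigma)|=0,\qquad|Y'|\ge r,\qquad|Y'|+|Y''|+|Y'''|\le Cr,\tag{21}$$

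*and, for all $\sigma\ge\sigma_0$ and $d\ge0$,*

$$\begin{aligned}b\big(Y'(\sigma),-Y(\sigma)\big)&\ge\kappa\, r(\sigma)^2,\\ b\big(Y'(\sigma),Y(\sigma+d)-Y(\sigma)\big)&\ge\kappa\, r(\sigma)^2\min\{d,1\}.\end{aligned}\tag{22}$$

*Proof.* Let $B(\sigma)\in L^2(0,+\infty)$ be the function $\xi\mapsto\chi(\sigma-\xi)$. This is a smoothed version of the classical Wiener spiral $\sigma\mapsto 1_{(0,\sigma)}$. For $\sigma\ge1$ each derivative of $B$ has constant norm, and

$$\sigma-1\le|B(\sigma)|^2\le\sigma,\qquad(B'(\sigma)|B(\sigma))=\tfrac12 .$$

Furthermore

$$\big(B(\sigma)\,\big|\,B(\sigma+d)-B(\sigma)\big)=\int_0^1\chi(\xi)\big(\chi(\xi+d)-\chi(\xi)\big)d\xi\le\min\{d,1\},$$

and, for some $c_1>0$,

$$\big(B'(\sigma)\,\big|\,B(\sigma+d)-B(\sigma)\big)=\int_0^1\chi'(\xi)\big(\chi(\xi+d)-\chi(\xi)\big)d\xi\ge c_1\min\{d,1\}.$$

The last inequality holds because the integral is a nondecreasing function of $d$ which vanishes at $0$ and has derivative $\int\chi'^2>0$ there.

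Choose $\sigma_0$ such that $a\le\min\{1,c_1/2\}$ on $[\sigma_0,+\infty)$, and $N>0$ such that $N^2c_1/2\ge4+5\kappa$. Define

$$Z(\sigma)=e^{i\sigma}+NB(\sigma),\qquad Y=rZ.$$

Then $Y'=rT$, where

$$T=(i-a)e^{i\sigma}+N(B'-aB).$$

We have $|T|\ge1$ and $|Z|\le C\sqrt\sigma$. For $j=1,2,3$ we also have $|Z^{(j)}|\le C$ and $|r^{(j)}|\le Cr/\sigma$. These bounds give (21).

By (20),

$$b(T,-Z)=a+\kappa+N^2\big(a|B|^2-\tfrac12\big)\ge\kappa,$$

since $a(\sigma)(\sigma-1)\ge\frac12$, which is equivalent to $\sigma-1\ge\log\sigma$. Next, using $|i-a|\le2$ and $|e^{id}-1|\le2\min\{d,1\}$, we find

$$b\big(T(\sigma),Z(\sigma+d)-Z(\sigma)\big)\ge\big(N^2(c_1-a)-4(1+\kappa)\big)\min\{d,1\}\ge\kappa\min\{d,1\}.$$

The first of these two estimates gives the first line of (22). For the second line, put $\mu=r(\sigma+d)/r(\sigma)\in(0,1]$ and write

$$Y(\sigma+d)-Y(\sigma)=r(\sigma)\Big[\mu\big(Z(\sigma+d)-Z(\sigma)\big)+(1-\mu)\big(-Z(\sigma)\big)\Big].$$

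It remains to take the corresponding convex combination of the two estimates. □

**Step 4. Addition of the drift.**

We shall apply Lemma 3.2 with $S_0=w([0,+\infty))$ and $X=Y+\omega$. The curve $\omega$ will take its values in $W$, and its first three derivatives will be $O(r^2)$. By (21), $m$ is then comparable to $r$ and (13) holds. Only (14) has to be checked. By (20) and (22), for $z\in W$ and $d\geq0$,

$$b(X',z-X)\ge\kappa r^2+(\omega'|z-\omega),$$

$$b\big(X',X(\sigma+d)-X\big)\ge\kappa r^2\min\{d,1\}+\big(\omega'\,\big|\,\omega(\sigma+d)-\omega\big),$$

where functions without an argument are evaluated at $\sigma$.

*Case a).* Choose $0=\tau_0<\tau_1<\cdots$ tending to $+\infty$ such that the oscillation of $w$ on $[\tau_j,\tau_{j+1}]$ tends to $0$. For $\xi\in[0,1]$ put

$$\tilde w(j+\xi)=w(\tau_j)+\chi(\xi)\big(w(\tau_{j+1})-w(\tau_j)\big),\qquad\Theta(j+\xi)=\tau_j+\xi(\tau_{j+1}-\tau_j).$$

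The curve $\tilde w$ is smooth and bounded, each of its derivatives is bounded, and $\tilde w-w\circ\Theta$ tends to $0$ at infinity. Let

$$\omega(\sigma)=\tilde w(\eta\log\log\sigma),\qquad 0<\eta\le1.$$

With $C$ independent of $\eta$, we have

$$|\omega'|\le C\eta r^2,\qquad|\omega(\sigma+d)-\omega(\sigma)|\le C\min\{d,1\},\qquad|z-\omega|\le C\quad(z\in S_0).$$

For $\eta$ small, the two lower bounds above are therefore at least $\frac\kappa2r^2$ and $\frac\kappa2r^2\min\{d,1\}$ respectively. Since $X$ and $S_0$ are bounded, (14) follows.

*Case b).* We may suppose $|e|=1$. Let

$$\omega(\sigma)=\sqrt{\kappa\log\log\sigma}\;e,$$

so that $(\omega'|\omega)=|\omega'||\omega|=\frac\kappa2r^2$. After increasing $\sigma_0$ we have $r|\omega|\le\kappa/2$, hence $|\omega'|\ge r^3$. For $z\in S_0$ and $d\ge\delta$, the two lower bounds are at least

$$\tfrac\kappa2r^2+r^3|z|\qquad\text{and}\qquad\kappa\delta r^2+r^3|\omega(\sigma+d)-\omega(\sigma)|$$

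respectively. Since $Y$ and $r\omega$ are bounded, (14) follows again.

In both cases Lemma 3.2 provides a potential and, after translation of time, a solution on $[0,+\infty)$. Property (12) holds because $Y$ tends to $0$. The proof of Theorem 3.1 is complete. □

Compactness of the trajectory does not restore convergence.

**Corollary 3.4.** *Under the hypotheses of Theorem 3.1, let $\Omega$ be a nonempty compact connected subset of $W$. For some $\Phi$ satisfying $(\mathcal H)$, equation (1) with $h=0$ has a solution with relatively compact range whose $\omega$-limit set is $\Omega$.*

*Proof.* Fix a point of $\Omega$. For each $k\ge1$ there is a finite chain in $\Omega$ which starts and ends at this point, has steps at most $1/k$, and is $1/k$-dense in $\Omega$. Let $w$ describe the corresponding polygon during the time interval $[k-1,k]$. Then $\operatorname{dist}(w(\tau),\Omega)\to0$, and every point of $\Omega$ is a cluster point of $w$. The result follows from (12). □

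**Remark 3.5.** The only property of $A$ used in this section is $A\in L(H)$, so that $A=0$ is allowed. Let $\dim H=\infty$ and let $\Gamma\in L(H)$ be coercive. Then the conclusion of Bruck's theorem holds for the equation $\Gamma\dot x+\nabla\Phi(x)=0$, for all $\Phi$ satisfying $(\mathcal H)$ with $S\neq\emptyset$, if and only if $\Gamma^*=\Gamma$. The sufficiency is [9], applied with the scalar product $\langle\Gamma\cdot,\cdot\rangle$.

## 4 The finite dimensional case

It remains to show that the phenomenon of Section 3 cannot occur in finite dimension. Hypothesis (5) is not needed here.

**Theorem 4.1.** *Let $\dim H<\infty$. Assume $(\mathcal H)$ with $S\ne\emptyset$, (2), (3), and (4) with $p=2$. Then every solution of (1) has finite length and converges to a point of $S$. More precisely, if $\|\gamma(\dot x(t))\|\le M\|\dot x(t)\|$ for all $t$, then*

$$\int_0^\infty\|\dot x\|\,dt\le C\Big(\operatorname{dist}(x(0),S)+\sqrt{E(0)-\min\Phi}+\|h\|_{L^1}\Big),\tag{23}$$

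*where $C$ depends only on $\dim H$, $\alpha$, $\|A\|$, $c$ and $M$.*

The proof uses a length estimate of the kind known for self-contracted curves [15], [10], [11], [17]. Finite nets of directions (cf. [11]) and induction on the dimension (cf. [17]) are tools of that theory. We need a version allowing oblique steps and, because of the source term, exceptional steps along which the function may increase. We give a full proof.

**Lemma 4.2.** *For $n\ge1$ and $\theta>0$ there is a constant $K(n,\theta)$ with the following property. Let $F:\mathbb R^n\to\mathbb R$, let $y_0,\dots,y_N\in\mathbb R^n$, let $\ell_j\ge\|y_{j+1}-y_j\|$ for $0\le j<N$, and let $G\subset\{0,\dots,N-1\}$. Assume that for each $j\in G$ there is a unit vector $\nu_j$ such that*

$$F(w)\le F(y_{j+1})\ \Longrightarrow\ \langle\nu_j,w-y_j\rangle\ge\theta\ell_j.\tag{24}$$

*Then, for every $z$ such that $F(z)\le\min_jF(y_j)$,*

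$$\sum_j\ell_j\le K(n,\theta)\Big(\|y_0-z\|+\sum_{j\notin G}\ell_j\Big).$$

*Proof.* For $j\in G$ let $\psi_j(w)=\theta\ell_j+\langle\nu_j,y_j-w\rangle$. For an interval of integers $I=[a,b)\subset[0,N)$ set

$$\ell(I)=\sum_{j\in I}\ell_j,\qquad\ell^*(I)=\sum_{j\in I\setminus G}\ell_j,\qquad\Delta(I)=\max\big(\{0\}\cup\{\psi_j(y_a):j\in I\cap G\}\big).$$

We call the vectors $\nu_j$, $j\in I\cap G$, the *normals* of $I$. We say that $w$ is *below* $I$ if $F(w)\le F(y_i)$ for $a<i\le b$. In that case $\psi_j(w)\le0$ for all $j\in I\cap G$, by (24). Since the $\psi_j$ are $1$-Lipschitz,

$$\Delta(I)\le\|y_a-w\|\quad\text{if }w\text{ is below }I,\tag{25}$$

$$\Delta([a',b'))\le\Delta(I)+\ell([a,a'))\quad\text{if }a\le a'\le b'\le b.\tag{26}$$

We prove the following statement by induction on $k\le n$.

$(P_k)$ *There are $\varepsilon_k>0$ and $K_k\ge1$, depending only on $k$ and $\theta$, such that $\ell(I)\le K_k(\Delta(I)+\ell^*(I))$ whenever all normals of $I$ lie within distance $\varepsilon_k$ of one linear subspace of dimension $k$.*

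The lemma follows from $(P_n)$ and (25). The statement $(P_0)$ holds with $\varepsilon_0=1/2$ and $K_0=1$, since then $I\cap G=\emptyset$.

Assume $(P_{k-1})$ and write $\varepsilon=\varepsilon_{k-1}$. Let $I_0$ be an interval whose normals lie within distance $\delta$ of a $k$-dimensional subspace $V$. The number $\delta\le\varepsilon/2$ will be fixed in Step 3. Let $\Pi$ be the orthogonal projection onto $V$. All intervals considered below are contained in $I_0$.

**Step 1. Blocks.** Call an interval *flat* if its normals lie within distance $\varepsilon$ of a subspace of dimension $k-1$. Starting from the left, cut $I_0$ into successive shortest non-flat intervals, called *blocks*, followed by a flat remainder, possibly empty.

Put $K'=K_{k-1}+(1+K_{k-1})/\theta$. If $I=[a,b)$ is contained in a block or in the remainder, then

$$\ell(I)\le K'\big(\Delta(I)+\ell^*(I)\big).\tag{27}$$

Indeed, for $I\neq\emptyset$ the interval $[a,b-1)$ is flat, so $(P_{k-1})$ applies to it. The last term $\ell_{b-1}$ is either counted in $\ell^*(I)$ or satisfies $\theta\ell_{b-1}\le\Delta(I)+\ell([a,b-1))$, by (26).

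**Step 2. Colours.** Call a block $Q=[a,b)$ *regular* if $\ell^*(Q)<\ell(Q)/(2K')$. For such a block, (27) provides $j_0\in Q\cap G$ with

$$\psi_{j_0}(y_a)\ge\ell(Q)/(2K').$$

For every $j\in Q\cap G$ we also have $\psi_j(y_a)\ge-\ell(Q)$.

Since $Q$ is not flat, for each unit vector $e\in V$ there is a normal $\nu_j$ of $Q$ such that

$$\varepsilon<\operatorname{dist}(\nu_j,V\cap e^\perp)\le\delta+|\langle\nu_j,e\rangle|.$$

In particular the projected normals span $V$. Choose $j_1,\dots,j_k\in Q\cap G$ maximizing $|\det(\Pi\nu_{j_1},\dots,\Pi\nu_{j_k})|$. By Cramer's rule, every projected normal of $Q$ is a combination of these $k$ vectors with coefficients in $[-1,1]$. Therefore, for all $\xi\in\mathbb R^n$,

$$\sum_{i=1}^k|\langle\nu_{j_i},\xi\rangle|\ge\frac\varepsilon2\|\Pi\xi\|-k\delta\|\xi\|.$$

Let $\mu=2K'(2k+1)$ and $\Lambda=\mu+k$, and define

$$u_Q=\mu\nu_{j_0}+\sum_{i=1}^k\nu_{j_i},\qquad\Psi_Q=\mu\psi_{j_0}+\sum_{i=1}^k\psi_{j_i}.$$

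The function $\Psi_Q$ is affine with gradient $-u_Q$, and

$$\Psi_Q(y_a)\ge\ell(Q),\qquad\|u_Q\|\le\Lambda,\qquad\|u_Q-\Pi u_Q\|\le\Lambda\delta.\tag{28}$$

Let $w$ be below $Q$ and put $\xi=w-y_a$. For $j\in Q\cap G$ we have $\langle\nu_j,\xi\rangle\ge\psi_j(y_a)\geq-\ell(Q)$, and hence also $\langle\nu_j,\xi\rangle\ge|\langle\nu_j,\xi\rangle|-2\ell(Q)$. By the choice of $j_0$ and $\mu$, it follows that

$$\langle u_Q,\xi\rangle\ge\ell(Q)+\frac\varepsilon2\|\Pi\xi\|-k\delta\|\xi\|.$$

Partition the closed ball of $V$ with centre $0$ and radius $\Lambda$ into $q$ sets of diameter at most $\varepsilon/2$, where $q$ depends only on $k$ and $\theta$. The *colour* of a regular block $Q$ is the set containing $\Pi u_Q$. If $Q'$ has the same colour as $Q=[a,b)$, the last inequality and (28) give

$$\langle u_{Q'},w-y_a\rangle\ge\ell(Q)-3\Lambda\delta\|w-y_a\|\quad\text{for all }w\text{ below }Q.\tag{29}$$

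**Step 3. Induction on the number of colours.** Define

$$D_0=5K'^2,\qquad D_{s+1}=8\Lambda D_s^2,\qquad\delta=\min\Big\{\frac\varepsilon2,\frac1{6\Lambda D_q}\Big\}.$$

For a set $\Sigma$ of colours, let $R_\Sigma(I)$ be the sum of $\ell(Q)$ over the regular blocks $Q\subset I$ whose colour is not in $\Sigma$. We claim that, if $\Sigma$ has $s$ elements, then for every $I=[a,b)$

$$\ell(I)\le D_sT,\qquad\text{where }T=\Delta(I)+\ell^*(I)+R_\Sigma(I).\tag{30}$$

For $s=q$ and $I=I_0$, this is $(P_k)$ with $\varepsilon_k=\delta$ and $K_k=D_q$.

Let first $s=0$. The interval $I$ consists of an initial piece, some complete blocks and a final piece, any of which may be absent, and (27) applies to both pieces. A block which is not regular satisfies $\ell(Q)\le2K'\ell^*(Q)$. Hence the initial piece and the complete blocks contribute at most $2K'T$. By (26) and (27), the final piece contributes at most $K'(1+2K')T$. This proves (30) for $s=0$.

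Assume now (30) for some $s<q$, and let $\Sigma$ have $s+1$ elements. If $I$ contains no regular block with colour in $\Sigma$, the case $s=0$ applies. Otherwise consider the first such block. Let $Q_i=[a_i,b_i)$, $1\le i\le m$, be all the regular blocks of its colour contained in $I$, in increasing order. Let $\Sigma'$ be $\Sigma$ with this colour removed. The case $s=0$ gives

$$\ell([a,a_1))\le D_0T.$$

For $i<m$, choose $d_i\in(a_i,a_{i+1}]$ minimizing $F(y_j)$ over $a_i<j\le a_{i+1}$, and put $I_i=[d_i,a_{i+1})$. The point $y_{d_i}$ is below both $Q_i$ and $I_i$. In particular $\Delta(I_i)=0$, by (25). The intervals $I_i$ are disjoint and contain no block of the removed colour. The induction hypothesis for $\Sigma'$ therefore yields

$$\sum_{i<m}\ell(I_i)\le D_sT.$$

Let $u=u_{Q_m}$. Applying (29) with $w=y_{d_i}$, we get for $i<m$

$$\ell(Q_i)\le\langle u,y_{a_{i+1}}-y_{a_i}\rangle+\Lambda\ell(I_i)+3\Lambda\delta\,\ell([a_i,a_{i+1})).$$

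For the last block, $\ell(Q_m)\le\Psi_{Q_m}(y_{a_m})$ by (28). When these inequalities are added the scalar products telescope, and (26) gives

$$\Psi_{Q_m}(y_{a_m})+\langle u,y_{a_m}-y_{a_1}\rangle=\Psi_{Q_m}(y_{a_1})\le\Lambda\,\Delta([a_1,b))\le\Lambda(1+D_0)T.$$

Consequently

$$\sum_{i=1}^m\ell(Q_i)\le3\Lambda D_sT+3\Lambda\delta\,\ell(I).$$

Finally we apply the induction hypothesis for $\Sigma'$ to the whole of $I$:

$$\ell(I)\le D_s\Big(T+\sum_{i=1}^m\ell(Q_i)\Big)\le4\Lambda D_s^2T+\tfrac12\ell(I).$$

This is (30) for $s+1$, and the lemma is proved. □

*Proof of Theorem 4.1.* We use the function $F$ on $H\times\mathbb R$ and the quantities $y_j,v_j,h_j,s_j$ from the proof of Theorem 2.4. Set

$$\ell_j=C_1s_j,\qquad\beta=\min\Big\{\frac1{2C_1},\frac c{8C_1^3}\Big\},\qquad G=\{j:\ h_j<\beta s_j\}.$$

By (10), $\ell_j\ge\|y_{j+1}-y_j\|$. Let $j\in G$. Then $v_j\ge s_j/(2C_1)$ by (11), so that (7), (9) and (10) give

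$$F(y_j)-F(y_{j+1})\ge cv_j^2-C_1s_jh_j\ge\frac c{8C_1^2}\,s_j^2>0 .$$

In particular $\nabla F(y_j)\neq0$. Put $\nu_j=-\nabla F(y_j)/\|\nabla F(y_j)\|$. If $F(w)\le F(y_{j+1})$, then by convexity and (9)

$$\langle\nu_j,w-y_j\rangle\ge\frac{F(y_j)-F(y_{j+1})}{3s_j}\ge\theta\ell_j,\qquad\theta=\frac c{24C_1^3}.$$

Thus (24) holds. For $j\notin G$ we have $\ell_j\le C_1h_j/\beta$.

For $z\in S$ the point $(z,0)$ minimizes $F$. Applying Lemma 4.2 and letting $N\to\infty$, we obtain with the help of (10)

$$\int_0^\infty\|\dot x\|\,dt\le\sum_j\ell_j\le K(\dim H+1,\theta)\Big(\|x(0)-z\|+\rho(0)+\frac{C_1}\beta\|h\|_{L^1}\Big).$$

Since $\rho(0)^2\le E(0)-\min\Phi$, this proves (23). Hence $x(t)$ converges, and its limit belongs to $S$ by Theorem 2.4. □

This also completes the proof of Theorem 2.1.
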